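\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{A Maximum Principle Proof of Consensus Tracking under Binary-valued Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the consensus tracking theorem of Wang, Qiu, Lu and Zhao for agents that receive one noisy bit per link at each step. The topology is fixed and has a spanning tree rooted at the leader, and the noises are Gaussian and independent of the past. Two cases are treated. (1) The reference state converges to a point of the interval onto which the estimates are projected. With decaying gains, the upper limits of the states form a subharmonic function on the graph, and the maximum principle gives tracking. This argument uses no Lyapunov function and no matrix. It works for every positive estimation coefficient and gives almost sure as well as mean square convergence. One further scalar inequality recovers the known rates. (2) The reference state stays in the projection interval. The same inequality then bounds the errors under small constant gains.
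\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a leader-following multi-agent system, each follower tries to reach the state of a leader using only information from its neighbors. For real-valued noisy messages, consensus can be achieved by stochastic approximation with decreasing gains, as in Huang and Manton \cite{HM}.

When a message is a single bit, the neighbor's state must also be estimated. Wang, Zhang and Zhao \cite{WZZ} combined a consensus controller with the recursive projection estimator of Guo and Zhao \cite{GZ}. Wang, Qiu, Lu and Zhao \cite{WQLZ} extended this scheme to a moving leader. Their main result, Theorem~1 of \cite{WQLZ}, states that a convergent reference is tracked in mean square if the estimation coefficient $\beta$ exceeds a threshold built from five spectral constants. Their proof changes coordinates, solves a Lyapunov equation, and couples two Lyapunov functions through a $2\times2$ matrix. An, Wang, Zhao and Zhang \cite{AWZZ} also use two Lyapunov functions and a threshold on $\beta$, for higher-order agents. The signal comparison protocol described in \cite[Section~3.1]{KLZZ} needs no threshold, but it is a different algorithm, without estimators, on undirected graphs.

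We regard each estimate as an extra node, placed on the edge that carries its bits. Up to a summable noise, an estimate moves toward the state it observes, and a follower moves toward the average of its estimates. This order structure is enough for convergence. Under the assumptions on topology and noise in Section~\ref{sec:form}, we obtain the following.

\begin{enumerate}
\item If the reference converges to a point of the projection interval, tracking holds for every $\beta>0$, almost surely and in mean square (Theorem~\ref{th:conv}). Besides the convergence theorem for $L^2$-bounded martingales, the proof needs only an elementary lemma on real sequences and the maximum principle.
\item If the reference is also within $O(k^{-\varepsilon})$ of its limit, the mean square errors are $O(k^{-r})$ for every $r\le\min\{1,2\varepsilon\}$ below an explicit constant $r_*>0$ (Theorem~\ref{th:rate}). This contains all the rates in Theorem~2 of \cite{WQLZ}.
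\item If the reference stays in the projection interval, the inequality behind these rates gives an error bound for small constant gains (Theorem~\ref{th:const}). We also prove the bound in Theorem~3 of \cite{WQLZ}, under a contraction condition without which it is false.
\end{enumerate}

The tools are classical. The last-exit argument in Lemma~\ref{lem:seq} is a standard device of stochastic approximation; see Blum \cite{Blum}. Monotonicity and weighted maximum norms were used in that field by Tsitsiklis \cite{Tsi}, and cooperative dynamics by Bena\"im and Faure \cite{BF}. Extra nodes are familiar from consensus with delays \cite{NO}. For the rates, we smooth a maximum norm by a $p$-norm, in the manner of Chen, Maguluri, Shakkottai and Shanmugam \cite{CMSS}. Our contribution is to apply these ideas to the estimator and the controller together.

Section~\ref{sec:form} sets up the model. Sections~\ref{sec:conv} and~\ref{sec:bdd} treat convergent and bounded references. Section~\ref{sec:ex} revisits an example, and Section~\ref{sec:end} concludes.

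\section{Problem Formulation}\label{sec:form}

There are $n$ followers with real states $x_1,\dots,x_n$, and a leader with deterministic state $x_{n+1}$. Write $f(k)=x_{n+1}(k+1)-x_{n+1}(k)$. Follower $i$ listens to a fixed set $\mathcal N_i$ of other agents. Let $d_i=|\mathcal N_i|$ and $d_*=\max_i d_i$. At time $k$, follower $i$ receives from each $j\in\mathcal N_i$ the bit
\[
S_{ij}(k)=I_{\{x_j(k)+\xi_{ij}(k)\le B_{ij}\}},
\]
where $B_{ij}$ is a threshold and $\xi_{ij}(k)$ is a noise.

\begin{assumption}\label{as:tree}
The graph with edges $j\to i$, $j\in\mathcal N_i$, has a directed spanning tree rooted at the leader.
\end{assumption}

\begin{assumption}\label{as:noise}
Each $\xi_{ij}(k)$ has the law $N(0,\sigma^2)$, $\sigma>0$, with distribution function $F$. It is independent of the $\sigma$-field $\mathcal H_{k-1}$ generated by all noises before time $k$.
\end{assumption}

Put $G_{ij}(y)=F(B_{ij}-y)$, a strictly decreasing function. Let $\Pi$ be the projection onto $[-W,W]$, where $W>0$. The followers and their estimates $\hat x_{ij}$ start at given points of this interval. For $k\ge1$ they obey
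\begin{align}
x_i(k)={}&x_i(k-1)\notag\\
&+\gamma_k\sum_{j\in\mathcal N_i}\big(\hat x_{ij}(k-1)-x_i(k-1)\big),\label{eq:x}\\
\hat x_{ij}(k)={}&\Pi\big\{\hat x_{ij}(k-1)\notag\\
&+\beta\gamma_k\big[G_{ij}(\hat x_{ij}(k-1))-S_{ij}(k)\big]\big\}.\label{eq:est}
\end{align}
The choice $\gamma_k=1/k$ is the algorithm CRS of \cite{WQLZ}. The choice $\gamma_k=1/N$ is its algorithm BRS, with estimation step $\beta/N$. Since $x_j(k)$ is $\mathcal H_{k-1}$-measurable,
\begin{equation}\label{eq:mean}
E[S_{ij}(k)\mid\mathcal H_{k-1}]=G_{ij}(x_j(k)).
\end{equation}
The quantity to be controlled is
\[
\mathcal E(k)=\max_{i\le n,\ j\in\mathcal N_i}
\left\{\begin{array}{l}E(x_i(k)-x_{n+1}(k))^2,\\ E(\hat x_{ij}(k)-x_j(k))^2\end{array}\right\}.
\]

The following observation also appears in \cite{WZZ,WQLZ}.

\begin{proposition}\label{pr:bdd}
Under Assumption~\ref{as:tree}, the followers lie in $[-W,W]$ for $k\ge d_*$ in CRS, and for all $k$ in BRS with $N\ge d_*$.
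\end{proposition}

\begin{proof}
The estimates lie in $[-W,W]$, and \eqref{eq:x} is a convex combination whenever $\gamma_kd_i\le1$. In CRS, the coefficient of $x_i(k-1)$ vanishes at $k=d_i$, so the induction can start there.
\end{proof}

\section{The reference state has a limit}\label{sec:conv}

Throughout this section $\gamma_k=1/k$.

\begin{assumption}\label{as:lim}
$x_{n+1}(k)\to x^*$, where $|x^*|\le W$.
\end{assumption}

\begin{remark}
The inequality $|x^*|\le W$ is left implicit in \cite{WQLZ}. It is necessary for $\mathcal E(k)\to0$, because an estimate of the leader never leaves $[-W,W]$.
\end{remark}

\begin{lemma}\label{lem:seq}
Let $y_k,w_k$ be real sequences such that $y_k-y_{k-1}\to0$ and $\sum_k w_k$ converges. Let $c\in\mathbb R$ and $\eta>0$. Suppose that, for all large $k$,
\[
\min\{y_{k-1},y_k\}>c\ \Longrightarrow\ y_k\le y_{k-1}-\eta/k+w_k .
\]
Then $\limsup y_k\le c$.
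\end{lemma}

\begin{proof}
If $y_k>c$ for all large $k$, summation gives $y_k\to-\infty$, which is absurd. So the last index $m\le k$ with $y_m\le c$ tends to infinity with $k$. Either $m=k$, or summation gives
\[
y_k\le c+(y_{m+1}-y_m)+\sum_{l=m+2}^k w_l=c+o(1).\qedhere
\]
\end{proof}

\begin{theorem}[Convergence]\label{th:conv}
Under Assumptions~\ref{as:tree}--\ref{as:lim}, for every $\beta>0$, all states $x_i(k)$ and estimates $\hat x_{ij}(k)$ of CRS converge to $x^*$ almost surely and in mean square. In particular, $\mathcal E(k)\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:mean}, the variables
\[
w_{ij}(k)=\frac\beta k\big[G_{ij}(x_j(k))-S_{ij}(k)\big]
\]
are martingale differences bounded by $\beta/k$. Their partial sums are bounded in $L^2$, so each series $\sum_kw_{ij}(k)$ converges almost surely. Fix a sample path on which all of them converge.

Let $\bar x_j$ and $\bar x_{ij}$ be the upper limits of $x_j(k)$ and $\hat x_{ij}(k)$. They lie in $[-W,W]$, and $\bar x_{n+1}=x^*$. Followers and estimates move by $O(1/k)$ at step $k$.

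\emph{Step 1: $\bar x_{ij}\le\bar x_j$.} Take $c>c'>\bar x_j$ and $k$ so large that $x_j(k)<c'$. Suppose $\hat x_{ij}(k-1)$ and $\hat x_{ij}(k)$ both exceed $c$. Since $c>-W$, the projection in \eqref{eq:est} has not raised its argument. As $G_{ij}$ decreases,
\[
\hat x_{ij}(k)\le\hat x_{ij}(k-1)+\frac\beta k\big[G_{ij}(c)-G_{ij}(c')\big]+w_{ij}(k).
\]
The bracket is a negative constant, so Lemma~\ref{lem:seq} gives $\bar x_{ij}\le c$.

\emph{Step 2: every follower satisfies}
\begin{equation}\label{eq:sub}
\bar x_i\le\frac1{d_i}\sum_{j\in\mathcal N_i}\bar x_j .
\end{equation}
Let $c$ exceed the right side. By Step~1, there is $\eta>0$ with $\sum_j\hat x_{ij}(k-1)\le d_ic-\eta$ for large $k$. If $x_i(k-1)>c$, then \eqref{eq:x} gives $x_i(k)\le x_i(k-1)-\eta/k$. Lemma~\ref{lem:seq} with $w_k=0$ gives $\bar x_i\le c$.

\emph{Step 3: the maximum principle.} If a follower attains $\max_{j\le n+1}\bar x_j$, then by \eqref{eq:sub} so do all its neighbors. Going back along the spanning tree, we find that the leader attains it. Hence all $\bar x_i$, and by Step~1 all $\bar x_{ij}$, are at most $x^*$.

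Now change the signs of all states, estimates and $w_{ij}$. The recursions keep their form, with the strictly decreasing functions $-G_{ij}(-y)$ in place of $G_{ij}(y)$. So all lower limits are at least $x^*$. This proves almost sure convergence, and bounded convergence gives the mean square statement.
\end{proof}

\begin{remark}
The proof uses no property of $F$ except strict monotonicity. It never involves the increments $f(k)$, which need not be absolutely summable.
\end{remark}

We turn to rates. Let $\mathcal L$ be the graph Laplacian, and let $\mathcal L_0$ be obtained by deleting the leader's row and column. Let $\nu$ be the least real part of an eigenvalue of $\mathcal L_0$. We use two standard facts.
\begin{enumerate}
\item If a digraph has a spanning tree, then zero is a simple eigenvalue of its Laplacian and the other eigenvalues have positive real parts \cite{RB}. Hence $\nu>0$.
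\item The spectral radius of a nonnegative matrix is an eigenvalue \cite[Theorem~8.3.1]{HJ}. Hence $P=d_*I-\mathcal L_0$ has spectral radius $d_*-\nu$, and $\nu\le d_*$ is an eigenvalue of $\mathcal L_0$.
\end{enumerate}
Set
\begin{gather*}
f_B=F'\big(W+\max|B_{ij}|\big),\\
\mu=\beta f_B,\qquad r_*=\frac{2\mu\nu}{\mu+d_*}.
\end{gather*}
Given a deterministic sequence $c(k)\in[-W,W]$, let $z(k)$ be the vector with one coordinate for each follower and each edge:
\[
z_i(k)=x_i(k)-c(k),\qquad z_{ij}(k)=\hat x_{ij}(k)-c(k).
\]
The next lemma allows general steps, so that it also serves in Section~\ref{sec:bdd}. Its proof is in the Appendix.

\begin{lemma}\label{lem:drift}
Let Assumptions~\ref{as:tree} and~\ref{as:noise} hold, and let $\beta>0$ and $0<s<r_*$. There are a norm $\|\cdot\|$ and a constant $C$, independent of the sequences $\gamma_k$, $c(k)$ and $x_{n+1}(k)$, such that $V(k)=E\|z(k)\|^2$ satisfies
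\begin{equation}\label{eq:drift}
V(k)\le(1-s\gamma_k)V(k-1)+C(\gamma_k^2+\gamma_k\delta_k^2)
\end{equation}
whenever $0<\gamma_k\le1$ and the followers lie in $[-W,W]$ at time $k-1$. Here
\[
\delta_k=|x_{n+1}(k)-c(k)|+|c(k)-c(k-1)|/\gamma_k .
\]
\end{lemma}

Below, $C$ may change from line to line. By equivalence of norms,
\begin{equation}\label{eq:EV}
\mathcal E(k)\le C\big(V(k)+|x_{n+1}(k)-c(k)|^2\big).
\end{equation}

\begin{theorem}[Convergence rate]\label{th:rate}
Let Assumptions~\ref{as:tree}--\ref{as:lim} hold, with $x_{n+1}(k)-x^*=O(k^{-\varepsilon})$ for some $\varepsilon>0$. For every $\beta>0$, CRS satisfies
\[
\mathcal E(k)=O(k^{-r})\quad\text{if }0<r<r_*\text{ and }r\le\min\{1,2\varepsilon\}.
\]
\end{theorem}

\begin{proof}
Take $c(k)=x^*$ and $r<s<r_*$. For $k>d_*$, \eqref{eq:drift} gives
\[
V(k)\le(1-s/k)V(k-1)+Ck^{-1-r}.
\]
Put $U(k)=k^rV(k)$. For large $k$,
\begin{align*}
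U(k)&\le\Big(1-\frac{s-r}{2k}\Big)U(k-1)+\frac Ck\\
&\le\max\Big\{U(k-1),\frac{2C}{s-r}\Big\}.
\end{align*}
So $U$ is bounded, and \eqref{eq:EV} completes the proof.
\end{proof}

Theorem~2 of \cite{WQLZ} is stated in terms of the least eigenvalue $q$ of a symmetric $2\times2$ matrix $Q$. We need only that
\[
Q_{11}=\frac1{2\lambda_H},\qquad Q_{22}\le2\mu-2d_* .
\]
Here $\lambda_H$ is the largest eigenvalue of the matrix $H>0$ solving $H\tilde{\mathcal L}+\tilde{\mathcal L}^TH=I$, where $\tilde{\mathcal L}$ is similar to $\mathcal L_0$. This is the normalization of $H$ used in \cite[Appendix~A]{WQLZ}. Testing the equation on an eigenvector of $\tilde{\mathcal L}$ for $\nu$ gives
\begin{equation}\label{eq:H}
1\le2\nu\lambda_H .
\end{equation}

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:tree}--\ref{as:lim}, with $\beta>0$ and $f(k)=k^{-1-\varepsilon}$, $0<\varepsilon<1$, CRS satisfies $\mathcal E(k)=O(k^{-\min\{q,\varepsilon\}})$.
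\end{corollary}

\begin{proof}
If $q\le0$, boundedness suffices. If $q>0$, then $Q_{22}\ge q$ forces $\mu>d_*$, so $r_*>\nu$. By \eqref{eq:H}, $q\le Q_{11}\le\nu<r_*$. Since $x^*-x_{n+1}(k)=O(k^{-\varepsilon})$, Theorem~\ref{th:rate} applies with $r=\min\{q,\varepsilon\}$.
\end{proof}

\begin{remark}
Corollary~\ref{cor} covers all three cases of \cite[Theorem~2]{WQLZ}, and removes the logarithm at $\varepsilon=q$. When $2\varepsilon<r_*$ and $2\varepsilon\le1$, Theorem~\ref{th:rate} gives the faster rate $O(k^{-2\varepsilon})$.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:drift} needs only that $\xi_{ij}(k)$ be independent of the states and estimates at time $k-1$. Under Assumption~\ref{as:lim}, the lemma gives $V(k)\le(1-s/k)V(k-1)+o(1/k)$, and hence $V(k)\to0$. So the mean square conclusions also hold under this weaker reading of the noise assumption of \cite{WQLZ}.
\end{remark}

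\section{The reference state stays in the projection interval}\label{sec:bdd}

Now let $\gamma_k=1/N$ and $\Delta=\sup_k|f(k)|$.

\begin{assumption}\label{as:bdd}
$|x_{n+1}(k)|\le W$ for all $k$.
\end{assumption}

The bound $W$ is again implicit in \cite{WQLZ}, where it is needed to drop the projection from the estimation error.

\begin{theorem}\label{th:const}
Let Assumptions~\ref{as:tree}, \ref{as:noise} and~\ref{as:bdd} hold, and let $\beta>0$. There is a constant $C$, independent of $N$ and of the reference, such that BRS with $N\ge d_*$ satisfies
\[
\mathcal E(k)\le C\Big[\Big(1-\frac{r_*}{2N}\Big)^k+\frac1N+N^2\Delta^2\Big].
\]
\end{theorem}

\begin{proof}
Take $c(k)=x_{n+1}(k)$ and $s=r_*/2$, so that $s<\nu\le N$ and $\delta_k\le N\Delta$. Then \eqref{eq:drift} reads
\[
V(k)\le(1-s/N)V(k-1)+C(N^{-2}+N\Delta^2).
\]
Iterate this inequality and apply \eqref{eq:EV}.
\end{proof}

Theorem~3 of \cite{WQLZ} has a different form. Put $\beta_0=\beta/N$ and $\tau=1-\beta_0f_B/2$. For $N>2\lambda_H\lambda_{\max}(\mathcal L\mathcal L^T)$, and under an upper bound on $\tau^2$, it asserts
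\begin{equation}\label{eq:src}
\limsup_k\mathcal E(k)\le\frac{\|D\|_2}{1-\|Q'\|_2}.
\end{equation}
The relevant entries of the $2\times2$ matrix $Q'$ and the vector $D$ are
\begin{gather*}
Q'_{11}=3\Big(1-\frac1{N\lambda_H}\Big),\qquad Q'_{22}=3\tau\lambda_M,\\
D_2=3\tau\lambda_W\Delta^2+nd_*\beta_0^2/4 .
\end{gather*}
Here $\lambda_W\le n$ is the largest out-degree, and $\lambda_M=\|I-R/N\|_2^2$. The matrix $R$ is indexed by edges, with $R_{ij,ab}=1$ if $a=j$ and $0$ otherwise. Its rows for edges leaving the leader vanish, so $\lambda_M\ge1$.

The assertion must be read with $\|Q'\|_2<1$, which its proof uses but its stated condition does not imply. Indeed, the stated upper bound on $\tau^2$ tends to $1/9$ as $N\to\infty$. So $\tau=0$ is allowed for large $N$, while $Q'_{11}>1$ makes the right side of \eqref{eq:src} negative. With the correct reading, the assertion follows from boundedness alone.

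\begin{proposition}
Let Assumptions~\ref{as:tree}, \ref{as:noise} and~\ref{as:bdd} hold. If $N>2\lambda_H\lambda_{\max}(\mathcal L\mathcal L^T)$ and $\|Q'\|_2<1$, then $\mathcal E(k)\le4W^2\le\|D\|_2$ for all $k$. In particular, \eqref{eq:src} holds.
\end{proposition}

\begin{proof}
We have $2\lambda_H\ge1/d_*$ by \eqref{eq:H}, and $\lambda_{\max}(\mathcal L\mathcal L^T)\ge d_*^2$. So $N>d_*$, and Proposition~\ref{pr:bdd} gives $\mathcal E(k)\le4W^2$.

From $|Q'_{22}|<1$ we get $|\tau|<1/3$. Also
\[
f_B\le F'(W)\le\frac1{\sqrt{2\pi e}\,W}<\frac1{4W},
\]
so $\beta_0>8W(1-\tau)$. If $\tau\ge0$, then $D_2\ge64W^2/9$. If $\tau<0$, then $\Delta\le2W$ gives $D_2\ge16nW^2-4nW^2$. In both cases $D_2\ge4W^2$.
\end{proof}

\section{Numerical Example}\label{sec:ex}

The first simulation in \cite{WQLZ} has four followers, $W=50$ and $\beta=150$. Its leader starts at $15$ and has increments $k^{-2}$. With the constants reported there, the threshold of \cite[Theorem~1]{WQLZ} is $86.54/0.293\approx295$, so that theorem does not cover the run. Theorem~\ref{th:conv} does: the graph has the spanning tree $5\to1$, $1\to2$, $1\to3$, $3\to4$, and the leader's limit $15+\pi^2/6$ lies in $[-50,50]$.

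\section{Conclusions}\label{sec:end}

On a fixed graph rooted at the leader, tracking of a limit in the projection interval follows from a maximum principle for upper limits. The threshold on the estimation coefficient is unnecessary. Rates and constant-gain bounds follow from the single inequality \eqref{eq:drift}. We do not claim that the exponent $r_*$ is optimal, and switching topologies are not covered.

\appendix[Proof of Lemma~\ref{lem:drift}]

Write $z=z(k-1)$, $\gamma=\gamma_k$ and $\delta=\delta_k$. Let $E'$ denote expectation conditional on the states and estimates at time $k-1$. These determine every $x_j(k)$, so $E'S_{ij}(k)=G_{ij}(x_j(k))$. All implied constants are deterministic.

\emph{The mean step.} Let $z+\gamma g$ be the value that $z(k)$ would take without the projection in \eqref{eq:est}. Then $g=O(1+\delta)$.

Use the convention $z_{n+1}=0$. For every agent $j$, the point $c(k-1)+z_j$ lies in $[-W,W]$ and differs from $x_j(k)$ by $O(\gamma+\delta)$. The function $G_{ij}$ is Lipschitz, and $f_B\le-G_{ij}'\le F'(0)$ on $[-W,W]$. The mean value theorem therefore gives
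\[
E'g=Az+O(\gamma+\delta),
\]
where $A$ is the matrix defined by
\[
(Az)_i=\sum_{j\in\mathcal N_i}(z_{ij}-z_i),\qquad (Az)_{ij}=\omega_{ij}(z_j-z_{ij}),
\]
with state-dependent coefficients $\omega_{ij}\in[\mu,\beta F'(0)]$.

\emph{The weights.} Since $s<r_*$, we can choose $0<\rho<\nu$ such that $t=\rho/(\mu+d_*)$ satisfies $2\mu t>s$. Note that $t<1$. The Neumann series
\[
(\mathcal L_0-\rho I)^{-1}=\sum_{l\ge0}\frac{P^l}{(d_*-\rho)^{l+1}}
\]
has nonnegative entries. So the vector
\[
(v_1,\dots,v_n)^T=\mathbf 1+\rho(\mathcal L_0-\rho I)^{-1}\mathbf 1
\]
is positive, and its image under $\mathcal L_0-\rho I$ is $\mathcal L_0\mathbf 1$. With $v_{n+1}=1$, this says
\[
\sum_{j\in\mathcal N_i}v_j=(d_i-\rho)v_i .
\]
Put $v_{ij}=v_j/(1-t)$, and let $v$ have the same coordinates as $z$. Whatever the values of the $\omega_{ij}$,
\begin{align*}
(Av)_{ij}&\le\omega_{ij}(v_j-v_{ij})\le-\mu t\,v_{ij},\\
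(Av)_i&=-\frac{\rho-td_i}{1-t}\,v_i\le-\mu t\,v_i,
\end{align*}
where the last step uses $\rho-td_*=\mu t$.

\emph{The norm.} Let $K=\max\{d_*,\beta F'(0)\}$, so that $KI+A$ has nonnegative entries. Let $m$ be the number of coordinates. Choose $\lambda\in(s/2,\mu t)$, and then an even integer $p$ with $m^{1/p}(K-\mu t)\le K-\lambda$. Define
\[
\|z\|=\Big(\sum_a|z_a/v_a|^p\Big)^{1/p},\qquad\Phi(z)=\|z\|^2 .
\]
Since $|z|\le\|z\|v$ coordinatewise, we have $|(KI+A)z|\le(K-\mu t)\|z\|v$ coordinatewise. Hence
\[
\|(KI+A)z\|\le(K-\lambda)\|z\|.
\]

The function $\Phi$ is smooth away from zero and homogeneous of degree two. So its Hessian is bounded away from the origin, and its gradient is Lipschitz everywhere. Homogeneity and the triangle inequality give
\[
\nabla\Phi(z)^Tz=2\|z\|^2,\qquad \nabla\Phi(z)^Ty\le2\|z\|\,\|y\|.
\]
Taking $y=(KI+A)z$, we obtain
\[
\nabla\Phi(z)^TAz\le-2\lambda\|z\|^2 .
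\]

\emph{The drift.} Because $c(k)\in[-W,W]$, the projection does not increase the absolute value of any coordinate. Taylor's formula now gives
\begin{align*}
E'\Phi(z(k))&\le E'\Phi(z+\gamma g)\\
&\le(1-2\lambda\gamma)\|z\|^2+C\gamma(\gamma+\delta)\|z\|\\
&\quad+C\gamma^2(1+\delta^2).
\end{align*}
By Young's inequality, the middle term is at most
\[
(2\lambda-s)\gamma\|z\|^2+C'\gamma(\gamma^2+\delta^2).
\]
Taking expectations and using $\gamma\le1$ proves \eqref{eq:drift}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{HM} M.~Huang and J.~H. Manton, ``Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior,'' \emph{SIAM J. Control Optim.}, vol.~48, pp.~134--161, 2009.

\bibitem{WZZ} T.~Wang, H.~Zhang, and Y.~Zhao, ``Consensus of multi-agent systems under binary-valued measurements and recursive projection algorithm,'' \emph{IEEE Trans. Autom. Control}, vol.~65, pp.~2678--2685, 2020.

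\bibitem{GZ} J.~Guo and Y.~Zhao, ``Recursive projection algorithm on FIR system identification with binary-valued observations,'' \emph{Automatica}, vol.~49, pp.~3396--3401, 2013.

\bibitem{WQLZ} T.~Wang, Z.~Qiu, X.~Lu, and Y.~Zhao, ``Consensus tracking control of multi-agent systems with a time-varying reference state under binary-valued communication,'' arXiv:2503.15955, 2025.

\bibitem{AWZZ} R.~An, Y.~Wang, Y.~Zhao, and J.-F. Zhang, ``One-bit consensus of controllable linear multi-agent systems with communication noises,'' arXiv:2503.10062, 2025.

\bibitem{KLZZ} J.~Ke, X.~Lu, Y.~Zhao, and J.-F. Zhang, ``Signal-comparison-based distributed estimation under decaying average data rate communications,'' arXiv:2405.18694, 2024.

\bibitem{Blum} J.~R. Blum, ``Approximation methods which converge with probability one,'' \emph{Ann. Math. Statist.}, vol.~25, pp.~382--386, 1954.

\bibitem{Tsi} J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Mach. Learn.}, vol.~16, pp.~185--202, 1994.

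\bibitem{BF} M.~Bena\"im and M.~Faure, ``Stochastic approximation, cooperative dynamics and supermodular games,'' arXiv:1001.4871, 2010.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, ``Convergence rate for consensus with delays,'' \emph{J. Global Optim.}, vol.~47, pp.~437--456, 2010.

\bibitem{CMSS} Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam, ``Finite-sample analysis of stochastic approximation using smooth convex envelopes,'' arXiv:2002.00874, 2020.

\bibitem{RB} W.~Ren and R.~W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~655--661, 2005.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\end{thebibliography}
\end{document}
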